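# STRONG SECOND ORDER SYMMETRIC DUALITY WITH CONE CONSTRAINTS AND SINGULAR HESSIANS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove strong and converse duality theorems for the nondifferentiable multiobjective second order programs of Kim, Lee and Lee, at weakly efficient solutions whose second order terms vanish. This vanishing is necessary when the Hessians are negative semidefinite. Nonsingularity of the Hessians can be replaced by boundedness of a set of solutions in two cases: the solution minimizes its weighted objective, as it always does for one objective, or the objectives are concave in the second variable. In the first case the usual linear independence assumption is also unnecessary. In the second it can be dropped at properly efficient solutions, if the dual weight may change. For the Mond-Weir pair, dropping it involves a necessary cone condition on the solution. The corresponding statement for first order programs is false.

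*Mathematics Subject Classification*: 90C29, 90C46.

*Key words and phrases*: Multiobjective programming, Second order symmetric duality, Singular Hessian, Exact penalty.

## 1. Introduction

Symmetric duality goes back to Dorn [8] and to Dantzig, Eisenberg and Cottle [5], and Bazaraa and Goode [3] extended it to cone constraints. Second order duals are due to Mangasarian [13], and Bector and Chandra [4] studied a symmetric version.

Kim, Lee and Lee [12] formulated Mond-Weir and Wolfe type second order pairs with several objectives, support functions and arbitrary cones. Their strong duality theorems assume that the Hessians are definite, that a sign condition holds, and that $k$ vectors in $\mathbb R^m$, one for each objective, are linearly independent. For the Mond-Weir pair the last assumption excludes $k>m$. It also excludes every solution whose second variable is interior to its cone.

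Related second order models were developed or corrected by Husain and Ahmad [11], Ahmad and Husain [2], and Gulati and Mehndiratta [9]. Higher order models are treated in [1, 14, 15], and Debnath, Gupta and Ahmad [6] removed one hypothesis from the theorem of [14]. To our knowledge, the strong duality theorems in this line of work all retain a nonsingular Hessian and, for several objectives, an independence condition. These are used to solve the Fritz John system of the primal program.

In this paper we treat the two pairs of [12] without that system. The starting point is that a critical point of $\varphi+\frac c2|\nabla\varphi|^2$ satisfies, with $p=c\nabla\varphi$,

$$\nabla\varphi+\nabla^2\varphi\,p=0,\qquad \varphi-\tfrac12p^T\nabla^2\varphi\,p=\varphi+\tfrac c2|\nabla\varphi|^2 .$$

It is therefore a feasible point of a second order program, and its objective value is the penalized value. Penalizing the squared gradient is an idea of Di Pillo and Grippo [7]. Here the identity above makes the penalty exact whatever the rank of the Hessian.

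Theorems 3.1 and 4.1 concern solutions whose second order terms vanish. They replace definiteness by any one of three conditions: boundedness with weighted minimality, boundedness with concavity, or a rank condition. They also give cases in which linear independence can be omitted. Theorem 3.1 contains [12, Theorem 3.2] and needs two continuous derivatives instead of three. The Wolfe type statement [12, Theorem 4.2] needs a correction, which we supply. Section 5 gives special cases and counterexamples.

## 2. Preliminaries

For a closed convex cone $Q$, let $Q^*=\{z: z^Tq\ge0\text{ for all }q\in Q\}$. For a compact convex set $B$, let $s(x|B)=\max_{z\in B}x^Tz$, so that $\partial s(x|B)=\{z\in B:x^Tz=s(x|B)\}$. Inequalities between vectors are componentwise, and $e=(1,\dots,1)^T$. The data are as follows.

- The map $f:\mathbb R^n\times\mathbb R^m\to\mathbb R^k$ is of class $C^2$.
- $C_1\subset\mathbb R^n$ and $C_2\subset\mathbb R^m$ are closed convex cones with nonempty interiors.
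- $B_i\subset\mathbb R^n$ and $D_i\subset\mathbb R^m$, $i=1,\dots,k$, are nonempty compact convex sets.
- $K\supset\mathbb R^k_+$ is a closed convex cone, and $\Lambda=\{\lambda\in\operatorname{int}K^*:\lambda^Te=1\}$ is nonempty.

Thus $e\in\operatorname{int}K$, and all components of any $\lambda\in\Lambda$ are positive.

**Definition 2.1.** A feasible point of a vector minimization problem, with value $\bar P$, is *$K$-weakly efficient* if no feasible value lies in $\bar P-\operatorname{int}K$. It is *properly efficient* (cf. Henig [10]) if it is $K'$-weakly efficient, over the same feasible set, for some closed convex cone $K'$ with $K\setminus\{0\}\subset\operatorname{int}K'$. For maximization the signs are reversed.

We use two standard facts. First, for a closed convex cone $Q$, the function $\frac12\operatorname{dist}^2(v,Q)$ is $C^1$, with gradient $v-\operatorname{proj}_Qv\in-Q^*$. Second, a bounded connected component of a closed set $Z\subset\mathbb R^m$ has a compact neighborhood whose boundary does not meet $Z$.

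## 3. Mond-Weir Type Symmetric Duality

With the derivatives of $f$ taken at $(x,y)$, put

$$F_i(x,y,w)=f_i(x,y)+s(x|B_i)-y^Tw_i,$$
$$g=\sum_i\lambda_i(\nabla_yf_i-w_i+\nabla_{yy}f_i\,p_i),\qquad \kappa=-\tfrac12\sum_i\lambda_ip_i^T\nabla_{yy}f_i\,p_i .$$

With the derivatives taken at $(u,v)$, put

$$\hat F_i(u,v,z)=f_i(u,v)-s(v|D_i)+u^Tz_i,$$
$$\hat g=\sum_i\lambda_i(\nabla_xf_i+z_i+\nabla_{xx}f_i\,r_i),\qquad \hat\kappa=-\tfrac12\sum_i\lambda_ir_i^T\nabla_{xx}f_i\,r_i .$$

The Mond-Weir pair of [12] is

**(MP)** Minimize $P=F+\kappa e$ subject to $-g\in C_2^*$, $y^Tg\ge0$, $x\in C_1$, $w_i\in D_i$, $\lambda\in\Lambda$.

**(MD)** Maximize $\hat P=\hat F+\hat\kappa e$ subject to $\hat g\in C_1^*$, $u^T\hat g\le0$, $v\in C_2$, $z_i\in B_i$, $\lambda\in\Lambda$.

We say that *weak duality holds at $\lambda$* if $\lambda^T\hat P\le\lambda^TP$ for all primal and dual feasible points with weight $\lambda$. This inequality is derived from second order invexity assumptions in the proofs of [12, Theorems 3.1 and 4.1]. We use it only where it is explicitly assumed.

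Let $\bar\xi=(\bar x,\bar y,\bar\lambda,\bar w,\bar p)$ be primal feasible, with corresponding values $\bar P,\bar g,\bar\kappa$. Write

$$a_i=\nabla_yf_i(\bar x,\bar y)-\bar w_i,\qquad H_i=\nabla_{yy}f_i(\bar x,\bar y).$$

We say that *strong duality holds at $\bar\xi$ with weight $\alpha$* if, for some $\bar z$, the point $(\bar x,\bar y,\alpha,\bar z,r=0)$ is dual feasible and has value $\bar P$.

Let $Y$ be the set of $y$ for which $(\bar x,y,\bar\lambda,\bar w,0)$ is feasible and $\bar\lambda^TP=\bar\lambda^T\bar P$. Let $Y_0\subset Y$ be the subset on which $P=\bar P$. We consider three alternative conditions.

**(A)** The point $\bar\xi$ minimizes $\bar\lambda^TP$ among feasible points with $\lambda=\bar\lambda$, and $\bar y$ lies in a bounded connected component of $Y$.

**(B)** Each $f_i(x,\cdot)$ is concave for all $x\in C_1$ near $\bar x$, and $Y_0$ is bounded.

**(C)** The vectors $a_1,\dots,a_k$ and the ranges of $H_1,\dots,H_k$ together span $\mathbb R^m$.

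Condition (C) is a constraint qualification of the usual surjectivity type. Conditions (A) and (B) allow all the $a_i$ and $H_i$ to vanish. The first lemma handles (A).

**Lemma 3.1.** *Let $\varphi_t(y)$ be a real $C^2$ function of $(t,y)$. Let $n_t\in\mathbb R^m$ be continuous in $t\in[0,1]$, with $n_0\ne0$ or $n_t\equiv0$. Suppose that, for all $t\in[0,1]$ and all $y,p$,*

$$\nabla\varphi_t+\nabla^2\varphi_t\,p=\mu n_t,\quad\mu\ge0,\quad\mu y^Tn_t\ge0\quad\Longrightarrow\quad\varphi_t-\tfrac12p^T\nabla^2\varphi_t\,p\ge0. \tag{1}$$

*Suppose also that $\bar y$ lies in a bounded component of*

$$Z=\{y:\varphi_0(y)=0,\ \nabla\varphi_0(y)\in\mathbb R_+n_0,\ y^T\nabla\varphi_0(y)\ge0\}.$$

*Then there is $c>0$ such that*

$$\Theta_t(y):=\varphi_t(y)+\tfrac c2\operatorname{dist}^2(\nabla\varphi_t(y),\mathbb R_+n_t)\ge0$$

*for all small $t\ge0$ and all $y$ near $\bar y$ with $y^Tn_t\ge0$.*

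*Proof.* Choose a compact neighborhood $U$ of $\bar y$ with $\partial U\cap Z=\emptyset$. Put $U_t=\{y\in U:y^Tn_t\ge0\}$ and $E_t=\varphi_t+\frac c2|\nabla\varphi_t|^2$.

Consider $E_0$ on $\partial U$ and $\Theta_0$ on $\partial U\cap U_0$. Where the respective penalty term vanishes, (1) with $p=0$ gives $\varphi_0\ge0$. In fact $\varphi_0>0$ there, because the point is not in $Z$. By compactness, both functions are positive on these sets for some large $c$. By continuity and compactness, $E_t>0$ on $\partial U$ and $\Theta_t>0$ on $\partial U\cap U_t$ for all small $t$. Fix such a $t$.

A negative minimum of $E_t$ on $U$ would be attained in the interior. There $p=c\nabla\varphi_t$ satisfies $\nabla\varphi_t+\nabla^2\varphi_tp=0$ and $\varphi_t-\frac12p^T\nabla^2\varphi_tp=E_t<0$, contrary to (1). Hence $E_t\ge0$ on $U$, which settles the case $n_t\equiv0$.

In the other case, suppose that $\Theta_t$ has a negative minimum on $U_t$, attained at $y$. Then $y\in\operatorname{int}U$. Write $\nabla\varphi_t(y)=\nu n_t+G$, where $\nu n_t$ is the projection onto $\mathbb R_+n_t$. If $\nu=0$, then $\Theta_t(y)=E_t(y)\ge0$. So $\nu>0$, and therefore $G^Tn_t=0$.

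With $p=cG$, minimality over the half-space gives $\nabla\varphi_t+\nabla^2\varphi_tp=\mu n_t$ for some $\mu\ge0$. Consequently

$$-p^T\nabla^2\varphi_t\,p=cG^T(\nabla\varphi_t-\mu n_t)=c|G|^2 .$$

Now (1) gives $\Theta_t(y)\ge0$, a contradiction. ∎

The next lemma handles (B) and (C). A prime denotes the Jacobian with respect to $y$.

**Lemma 3.2.** *Let $Q\supset\mathbb R^l_+$ be a closed convex cone and $\bar\nu\in\operatorname{int}Q^*$. Let $\Phi_t(y)\in\mathbb R^l$ be $C^2$ in $(t,y)$. Put $A=\Phi_0'(\bar y)$ and $b(y)=\partial_t\Phi_t(y)|_{t=0}$. Assume that $\Phi_0(\bar y)=0$, that $A^T\bar\nu=0$, and that one of the following holds:*

*(i) the components of $\Phi_t$ are concave for small $t\ge0$, and $S=\{y:\Phi_0(y)=0,\ \Phi_0'(y)=A\}$ is bounded;*

*(ii) the rows of $A$ and the ranges of the matrices $\nabla^2\Phi_{0,i}(\bar y)$ span $\mathbb R^m$.*

*Let $h\in\mathbb R^m$, $u_0=b(\bar y)+Ah$ and $\varepsilon>0$. Then there are $t\in(0,1]$, vectors $y,p_1,\dots,p_l$, and $\zeta\in\operatorname{int}Q^*$ with $\zeta\ge\bar\nu/2$, such that*

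$$\sum_i\zeta_i\big(\nabla\Phi_{t,i}(y)+\nabla^2\Phi_{t,i}(y)p_i\big)=0, \tag{2}$$

$$\operatorname{dist}\big(\Phi_t(y)/t,\ u_0-Q\big)\le\varepsilon,\qquad\Big|\sum_i\zeta_ip_i^T\nabla^2\Phi_{t,i}(y)p_i\Big|\le\varepsilon t. \tag{3}$$

*Proof.* Assume (ii) and take $y=\bar y+th$. Then $\Phi_t(y)/t\to u_0$ and $\Phi_t'(y)^T\bar\nu=O(t)$. For small $t$, the linear maps

$$(\omega,q_1,\dots,q_l)\mapsto\Phi_t'(y)^T\omega+\sum_i\nabla^2\Phi_{t,i}(y)q_i$$

have uniformly bounded right inverses. So (2) has a solution $\zeta=\bar\nu+\omega$, $p_i=q_i/\zeta_i$ with $\omega,q_i=O(t)$, and (3) follows for small $t$.

Now assume (i). Below, $C$ denotes constants independent of $t$.

*Step 1: the zero set.* By concavity, $R(y):=\Phi_0(y)-A(y-\bar y)\le0$. Since $\bar\nu^TR=\bar\nu^T\Phi_0$ and $\bar\nu$ has positive components,

$$|R(y)|+|A(y-\bar y)|\le C|\Phi_0(y)|. \tag{4}$$

A zero of $\Phi_0$ thus maximizes every $R_i$, so $\Phi_0'=A$ there. Hence $S$ is the whole zero set of $\Phi_0$, and it is compact.

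*Step 2: a penalized problem.* Let $\beta=\min_S\bar\nu^Tb$. Choose $M>0$ with $M\varepsilon^2/2>\bar\nu^Tu_0-\beta+1$, and put

$$\psi(u)=\bar\nu^Tu+\tfrac M2\operatorname{dist}^2(u,u_0-Q),\qquad\psi_0=\inf\{\psi(b(s)+Ad):s\in S,\ d\in\mathbb R^m\}.$$

Then $\beta\le\psi_0\le\bar\nu^Tu_0$ and $\nabla\psi(u)\in\bar\nu+Q^*$.

Let $U$ be a closed ball containing $S$ in its interior. Let $V\subset\operatorname{int}Q^*$ be a closed ball of radius $\rho>0$ about $\bar\nu$, on which $\nu\le2\bar\nu$. Choose $\eta\in(0,\frac12)$ with

$$3\sqrt\eta<\rho,\qquad6(|\bar\nu|+M\varepsilon)\sqrt\eta\le\varepsilon .$$

Choose $s_1\in S$ and $d_1$ with $\psi(b(s_1)+Ad_1)<\psi_0+\eta$. There is $L$ such that $|\Phi_t'(s_1+td_1)^T\bar\nu|\le Lt$ for small $t$. Fix $\delta>0$ with $\delta L^2/2<\eta$. For $t>0$, let $(y_t,\nu_t)$ minimize

$$J_t(y,\nu)=\psi\big(\Phi_t(y)/t\big)+\frac\delta{2t^2}|\Phi_t'(y)^T\nu|^2+\frac12|\nu-\bar\nu|^2$$

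on $U\times V$. Comparison with $(s_1+td_1,\bar\nu)$ gives

$$\limsup_{t\downarrow0}J_t(y_t,\nu_t)\le\psi_0+2\eta. \tag{5}$$

*Step 3: bounds.* Put $u_t=\Phi_t(y_t)/t$ and $\gamma_t=\Phi_t'(y_t)^T\nu_t/t$ for $t>0$. For each $s\in S$, concavity gives

$$\nu_t^Tu_t\ge\nu_t^T\Phi_t(s)/t-|\gamma_t|\,|s-y_t|. \tag{6}$$

In particular, $\nu_t^Tu_t\ge-C(1+|\gamma_t|)$. Write $u_t=u_0-q_t+r_t$, with $q_t\in Q$ and $|r_t|=\operatorname{dist}(u_t,u_0-Q)$. Since $V$ is a compact subset of $\operatorname{int}Q^*$,

$$|q_t|\le C\nu_t^Tq_t\le C(1+|\gamma_t|+|r_t|).$$

It follows that

$$J_t(y_t,\nu_t)\ge-C(1+|\gamma_t|+|r_t|)+\tfrac M2|r_t|^2+\tfrac\delta2|\gamma_t|^2 .$$

By (5), the vectors $\gamma_t$, $r_t$ and $u_t$ stay bounded as $t\downarrow0$.

*Step 4: the limit.* We now have $\Phi_0(y_t)=O(t)$. By (4), along some sequence $t\downarrow0$,

$$y_t\to s\in S,\qquad\nu_t\to\nu\in V,\qquad A(y_t-\bar y)/t\to Ad,\qquad R(y_t)/t\to\sigma\le0 .$$

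Thus $u_t\to u:=b(s)+Ad+\sigma$. Since $t\gamma_t\to0$ and $\Phi_0'(s)=A$, we have $A^T\nu=0$. Passing to the limit in (6), with this $s$, gives $\nu^T\sigma\ge0$. Hence $\sigma=0$.

Therefore $\psi(u)\ge\psi_0$ and $\bar\nu^Tu\ge\beta$. From (5) and the choice of $M$,

$$|\nu-\bar\nu|\le2\sqrt\eta,\qquad\operatorname{dist}(u,u_0-Q)<\varepsilon .$$

*Step 5: stationarity.* Fix a small $t$ in the sequence such that $y_t\in\operatorname{int}U$, $|\nu_t-\bar\nu|<3\sqrt\eta$ and $|r_t|<\varepsilon$. Put $\zeta=\nabla\psi(u_t)$, $p=\delta\gamma_t$ and $N_i=\nabla^2\Phi_{t,i}(y_t)$. Then $\zeta\in\operatorname{int}Q^*$, $\zeta\ge\bar\nu$ and $|\zeta|\le|\bar\nu|+M\varepsilon$.

The minimizer is interior, so both partial gradients of $J_t$ vanish:

$$\Phi_t'(y_t)^T\zeta+\sum_i\nu_{t,i}N_ip=0,\qquad\Phi_t'(y_t)p=-t(\nu_t-\bar\nu).$$

Thus $p_i=(\nu_{t,i}/\zeta_i)p$ satisfies (2). Each $N_i$ is negative semidefinite and $\nu_{t,i}/\zeta_i\le2$, so

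$$0\le-\sum_i\zeta_ip_i^TN_ip_i\le-2\sum_i\nu_{t,i}p^TN_ip=2\zeta^T\Phi_t'(y_t)p\le6|\zeta|\sqrt\eta\,t\le\varepsilon t .$$

This proves (3). ∎

**Theorem 3.1.** (Strong Duality). *Let $\bar\xi$ be a $K$-weakly efficient solution of* (MP) *with $H_i\bar p_i=0$ for all $i$.*

*(a) If* (A) *holds, and either $\bar g\ne0$ or $\bar y\in C_2$, then strong duality holds at $\bar\xi$ with weight $\bar\lambda$.*

*(b) If* (B) *or* (C) *holds and $a_1,\dots,a_k$ are linearly independent, then strong duality holds at $\bar\xi$ with weight $\bar\lambda$.*

*(c) If* (B) *or* (C) *holds, $\bar\xi$ is properly efficient and $\bar y\in C_2$, then strong duality holds at $\bar\xi$ with some weight $\alpha\in\Lambda$.*

*In each case, if weak duality holds at the weight obtained, then the dual point is $K$-weakly efficient for* (MD) *with that weight fixed.*

*Proof.* We have $\bar P=F(\bar x,\bar y,\bar w)$ and $\bar g=\sum_i\bar\lambda_ia_i$. Let $K'=\{u:\bar\lambda^Tu\ge0\}$ in case (a), let $K'=K$ in case (b), and let $K'$ be the cone of Definition 2.1 in case (c).

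*Step 1: variations.* Suppose first that $\bar g\ne0$. Fix $x\in C_1$, $w_i\in D_i$, $\tilde g\in-C_2^*$ and $h\in\mathbb R^m$. Put

$$(x_t,w_t,g_t)=(1-t)(\bar x,\bar w,\bar g)+t(x,w,\tilde g),$$
$$F_i^t(y)=f_i(x_t,y)+(1-t)s(\bar x|B_i)+t\,s(x|B_i)-y^Tw_{t,i}.$$

Convexity of support functions gives $F(x_t,y,w_t)\le F^t(y)$ for $t\in[0,1]$. Define

$$\Phi_t(y)=\big(F^t(y)-\bar P,\ (1-t)\bar y^T\bar g-y^Tg_t\big),$$

and let $\bar\nu=(\bar\lambda,1)$, $Q=K\times\mathbb R_+$ and $Q'=K'\times\mathbb R_+$. In the notation of Lemma 3.2, we have $\Phi_0(\bar y)=0$, $A^T\bar\nu=0$ and

$$u_0=\big(b_1+a_1^Th,\ \dots,\ b_k+a_k^Th,\ -\bar y^T\tilde g-\bar g^Th\big),$$

where

$$b_i=\nabla_xf_i(\bar x,\bar y)^T(x-\bar x)+s(x|B_i)-s(\bar x|B_i)-\bar y^T(w_i-\bar w_i). \tag{7}$$

If $\bar g=0$, take $\tilde g=0$ and delete the last coordinate from $\Phi_t,\bar\nu,Q,Q'$ and $u_0$.

*Step 2: $u_0\notin-\operatorname{int}Q'$.* Suppose the contrary.

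In case (a), apply Lemma 3.1 to $\varphi_t=\bar\lambda^T(F^t-\bar P)$ and $n_t=g_t$. The premise of (1) makes $(x_t,y,\bar\lambda,w_t,(p,\dots,p))$ feasible, so (A) implies (1). Also $\bar y\in Z\subset Y$. At $y=\bar y+th$ we have $\Phi_t(y)=tu_0+o(t)$. For small $t>0$ it follows that $y^Tg_t\ge0$ and $\varphi_t(y)\le-c_1t$, with a constant $c_1>0$. But $|\nabla\varphi_t(y)-g_t|=O(t)$, so $\Theta_t(y)<0$ for small $t>0$. This contradicts the lemma.

In cases (b) and (c), Lemma 3.2 applies: (B) gives (i) because $S\subset Y_0$, and (C) gives (ii). Put $\theta=\sum_{i\le k}\zeta_i\ge\frac12$ and $\lambda=(\zeta_1,\dots,\zeta_k)/\theta\in\Lambda$. Consider the point $(x_t,y,\lambda,w_t,(p_1,\dots,p_k))$.

By (2), its constraint vector is $g=(\zeta_{k+1}/\theta)g_t\in-C_2^*$, or $g=0$ if $\bar g=0$. In the former case, for small $\varepsilon$, (3) makes the last coordinate of $\Phi_t(y)$ negative, so $y^Tg\ge0$. The point is therefore feasible. By (3), $\kappa\le\varepsilon t$, and so

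$$P-\bar P\le F^t(y)-\bar P+\varepsilon te\in-\operatorname{int}K'$$

if $\varepsilon$ is small enough. Since $\mathbb R^k_+\subset K'$, this contradicts $K'$-weak efficiency.

*Step 3: separation.* The components of $u_0$ are convex functions of $(x,w,\tilde g,h)$. Hence the union of all the sets $u_0+Q'$ is convex, and by Step 2 it misses $-\operatorname{int}Q'$. So there are $\alpha\in(K')^*$ and $\mu\ge0$, not both zero, such that

$$\sum_i\alpha_i(b_i+a_i^Th)-\mu(\bar y^T\tilde g+\bar g^Th)\ge0 \tag{8}$$

for all admissible $(x,w,\tilde g,h)$. Here $\mu=0$ if $\bar g=0$. Varying $h$, and then $\tilde g$, gives

$$\sum_i\alpha_ia_i=\mu\bar g,\qquad\mu\bar y\in C_2. \tag{9}$$

In particular $\alpha\ne0$. As $\alpha\ge0$, we may normalize so that $\alpha^Te=1$. Varying only $w$ in (8) gives

$$\alpha_i\big(s(\bar y|D_i)-\bar y^T\bar w_i\big)=0\quad\text{for all }i. \tag{10}$$

Varying only $x$ shows that $\bar x$ minimizes $\sum_i\alpha_i\big(\nabla_xf_i(\bar x,\bar y)^Tx+s(x|B_i)\big)$ on $C_1$. By the subdifferential sum rule there are $\bar z_i\in B_i$ with

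$$\bar x^T\bar z_i=s(\bar x|B_i),\qquad\hat g:=\sum_i\alpha_i\big(\nabla_xf_i(\bar x,\bar y)+\bar z_i\big)\in C_1^*,\qquad\bar x^T\hat g=0. \tag{11}$$

*Step 4: the dual point.* In case (a), $(K')^*=\mathbb R_+\bar\lambda$, so $\alpha=\bar\lambda$; if $\bar g\ne0$, then (9) gives $\mu=1$. In case (b), (9) and independence give $\alpha=\mu\bar\lambda$, so $\mu=1$ and $\alpha=\bar\lambda$. In case (c), $\alpha$ is positive on $K\setminus\{0\}$, so $\alpha\in\operatorname{int}K^*$.

Thus $\alpha\in\Lambda$ and $\bar y\in C_2$ in every case. By (10) and (11), the point $(\bar x,\bar y,\alpha,\bar z,0)$ is feasible for (MD) and has value $\bar P$.

Finally, (9) shows that $(\bar x,\bar y,\alpha,\bar w,0)$ is feasible for (MP), also with value $\bar P$. Weak duality at $\alpha$ then gives $\alpha^T\hat P\le\alpha^T\bar P$ for every dual feasible point with weight $\alpha$. This excludes $\hat P-\bar P\in\operatorname{int}K$. ∎

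**Corollary 3.1.** *Let $\bar\xi$ be $K$-weakly efficient for* (MP). *Suppose that all $H_i$ are positive definite and $\sum_i\bar\lambda_i\bar p_i^Ta_i\ge0$, or that all are negative definite and $\sum_i\bar\lambda_i\bar p_i^Ta_i\le0$.*

*If the vectors $a_i+H_i\bar p_i$ are linearly independent, strong duality holds with weight $\bar\lambda$. If instead $\bar\xi$ is properly efficient and $\bar y\in C_2$, it holds with some weight in $\Lambda$.*

*Proof.* Replace $\bar p_i$ by $\bar p_i+\tau H_i^{-1}(a_i+H_i\bar p_i)$. The constraint vector becomes $(1+\tau)\bar g$, so the point stays feasible for $|\tau|<1$. All objectives change by the same amount, whose derivative at $\tau=0$ must therefore vanish:

$$\sum_i\bar\lambda_i\bar p_i^Ta_i+\sum_i\bar\lambda_i\bar p_i^TH_i\bar p_i=0. \tag{12}$$

Hence $\bar p=0$. Condition (C) holds, and Theorem 3.1 applies. ∎

The first assertion, together with the last sentence of Theorem 3.1, is [12, Theorem 3.2]. Under weak duality we also obtain an exact criterion for its conclusion.

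**Corollary 3.2.** *Let $\bar\xi$ be $K$-weakly efficient for* (MP), *with $H_i\bar p_i=0$ for all $i$ and with $\bar y$ in a bounded component of $Y$. Suppose that weak duality holds at $\bar\lambda$. Then strong duality holds at $\bar\xi$ with weight $\bar\lambda$ if and only if $\bar y\in C_2$ and $\bar\xi$ minimizes $\bar\lambda^TP$ among feasible points with $\lambda=\bar\lambda$.*

*Proof.* Sufficiency is Theorem 3.1(a). Necessity follows from dual feasibility and weak duality. ∎

**Remark 3.1.** If the $H_i$ are negative semidefinite, the assumption $H_i\bar p_i=0$ is necessary for strong duality at $\bar\xi$ with any weight. Indeed, equality of the $j$th objectives reads

$$[s(\bar x|B_j)-\bar x^T\bar z_j]+[s(\bar y|D_j)-\bar y^T\bar w_j]+\bar\kappa=0 .$$

All three terms are nonnegative. Hence $\bar\kappa=0$, and so $H_i\bar p_i=0$ for every $i$.

Changing the sign of its objective turns (MD) into the program (MP) for $\tilde f(v,u)=-f(u,v)$, with $(C_1,B_i)$ and $(C_2,D_i)$ interchanged. Denote conditions (A), (B), (C) for that program by (A′), (B′), (C′). For example, (B′) involves convexity of $f_i(\cdot,v)$.

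**Theorem 3.2.** (Converse Duality). *Let $(\bar u,\bar v,\bar\lambda,\bar z,\bar r)$ be $K$-weakly efficient for* (MD), *with $\nabla_{xx}f_i(\bar u,\bar v)\bar r_i=0$ for all $i$. Assume one of the following:*

*(a)* (A′) *holds, and either $\hat g\ne0$ at this point or $\bar u\in C_1$;*

*(b)* (B′) *or* (C′) *holds, and the vectors $\nabla_xf_i(\bar u,\bar v)+\bar z_i$ are linearly independent;*

*(c)* (B′) *or* (C′) *holds, the point is properly efficient, and $\bar u\in C_1$.*

*Then some $(\bar u,\bar v,\alpha,\bar w,0)$ is feasible for* (MP) *and has the same value, with $\alpha=\bar\lambda$ in cases (a) and (b). If weak duality holds at $\alpha$, this point is $K$-weakly efficient for* (MP) *with $\lambda=\alpha$ fixed.*

*Proof.* Apply Theorem 3.1 to $\tilde f$. ∎

## 4. Wolfe Type Symmetric Duality

The Wolfe pair of [12] is

**(WP)** Minimize $P=F+(\kappa-y^Tg)e$ subject to $-g\in C_2^*$, $x\in C_1$, $w_i\in D_i$, $\lambda\in\Lambda$.

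**(WD)** Maximize $\hat P=\hat F+(\hat\kappa-u^T\hat g)e$ subject to $\hat g\in C_1^*$, $v\in C_2$, $z_i\in B_i$, $\lambda\in\Lambda$.

The sets $Y,Y_0$, conditions (A) and (B), and the notions of weak and strong duality now refer to this pair. In (C), replace $a_i$ by $a_i-\bar g$. For this pair, $\bar y\in C_2$ is always part of the conclusion.

**Theorem 4.1.** (Strong Duality). *Let $\bar\xi$ be a $K$-weakly efficient solution of* (WP) *with $H_i\bar p_i=0$ for all $i$.*

*(a) If* (A) *holds, then strong duality holds at $\bar\xi$ with weight $\bar\lambda$.*

*(b) If* (B) *or* (C) *holds and $a_1,\dots,a_k$ are affinely independent, then strong duality holds at $\bar\xi$ with weight $\bar\lambda$.*

*(c) If* (B) *or* (C) *holds and $\bar\xi$ is properly efficient, then strong duality holds at $\bar\xi$ with some weight $\alpha\in\Lambda$.*

*In each case, if weak duality holds at the weight obtained, then the dual point is $K$-weakly efficient for* (WD) *with that weight fixed.*

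*Proof.* Define $K'$, $x_t,w_t,g_t$ and $F^t$ as in the proof of Theorem 3.1, allowing every $\tilde g\in-C_2^*$ even if $\bar g=0$. Take $Q=K$, $\bar\nu=\bar\lambda$ and

$$\Phi_t(y)=F^t(y)-(y^Tg_t)e-\bar P .$$

The rows of $A$ are $a_i-\bar g$, so $A^T\bar\nu=0$. With $b_i$ as in (7),

$$u_{0,i}=b_i+(a_i-\bar g)^Th-\bar y^T(\tilde g-\bar g).$$

If (2) holds and $\lambda=\zeta/\zeta^Te$, then $(x_t,y,\lambda,w_t,p)$ has constraint vector $g_t$. It is therefore feasible, and

$$P-\bar P\le\Phi_t(y)+\kappa e. \tag{13}$$

We claim that $u_0\notin-\operatorname{int}K'$. In case (a), (13) shows that $\varphi_t=\bar\lambda^T\Phi_t$ and $n_t\equiv0$ satisfy (1), and $\bar y\in Z\subset Y$. Lemma 3.1 at $y=\bar y+th$ gives $t\bar\lambda^Tu_0+O(t^2)\ge0$, as claimed. In cases (b) and (c), Lemma 3.2 applies, since $S\subset Y_0$. If the claim failed, (3) and (13) with small $\varepsilon$ would give a feasible value in $\bar P-\operatorname{int}K'$.

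Separation now gives $\alpha\in(K')^*$, with $\alpha^Te=1$, such that $\alpha^Tu_0\ge0$ for all $(x,w,\tilde g,h)$. Varying $h$ gives $\sum_i\alpha_ia_i=\bar g$. Varying $\tilde g$ gives $\bar y^T\tilde g\le\bar y^T\bar g$ on the cone $-C_2^*$, so $\bar y\in C_2$ and $\bar y^T\bar g=0$. Varying $w$ and $x$ gives (10) and (11).

As before, $\alpha=\bar\lambda$ in case (a) and $\alpha\in\Lambda$ in case (c). In case (b), we have $\sum_i(\alpha_i-\bar\lambda_i)a_i=0$ and $\sum_i(\alpha_i-\bar\lambda_i)=0$, so $\alpha=\bar\lambda$.

Thus $(\bar x,\bar y,\alpha,\bar z,0)$ is dual feasible, $(\bar x,\bar y,\alpha,\bar w,0)$ is primal feasible, and both have value $\bar P$. The last assertion follows from weak duality at $\alpha$. ∎

**Remark 4.1.** Remark 3.1 remains valid, since the additional terms $-\bar y^T\bar g$ and $\bar x^T\hat g$ are nonnegative.

For (WP), the left side of (12) acquires the term $\bar y^T\bar g$. So definiteness forces $\bar p=0$ if the sign condition of Corollary 3.1 is imposed on $\sum_i\bar\lambda_i\bar p_i^Ta_i+\bar y^T\bar g$. With this change, [12, Theorem 4.2] follows from Theorem 4.1(b).

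Without a change, its feasibility assertion can fail. Take $k=n=m=1$, $K=C_2=\mathbb R_+$, $C_1=\mathbb R$, $B_1=D_1=\{0\}$ and $f=x^2+\phi(y)$, where $\phi''(y)=-\exp(-(y+1)^2)$ and $\phi'(-1)=-1$. Then

$$P=x^2+T(y)-\tfrac12\phi''(y)(p+y)^2,\qquad T=\phi-y\phi'+\tfrac12y^2\phi''.$$

Since $T'(y)=y^2(y+1)\exp(-(y+1)^2)$, the feasible point $(x,y,p)=(0,-1,1)$ is optimal. Here $H_1=a_1=\bar p_1a_1=-1$, so hypotheses (i) and (ii) of that theorem hold. But $\bar y\notin C_2$. The cause is that equation (34) of [12] omits the multiplier of the constraint $\lambda^Te=1$.

The substitution $\tilde f(v,u)=-f(u,v)$ also turns (WD) into (WP), and it defines (A′), (B′), (C′) for this pair.

**Theorem 4.2.** (Converse Duality). *Let $(\bar u,\bar v,\bar\lambda,\bar z,\bar r)$ be $K$-weakly efficient for* (WD), *with $\nabla_{xx}f_i(\bar u,\bar v)\bar r_i=0$ for all $i$. Assume one of the following:*

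*(a)* (A′) *holds;*

*(b)* (B′) *or* (C′) *holds, and the vectors $\nabla_xf_i(\bar u,\bar v)+\bar z_i$ are affinely independent;*

*(c)* (B′) *or* (C′) *holds, and the point is properly efficient.*

*Then the conclusions of Theorem 3.2 hold with* (WP) *in place of* (MP).

*Proof.* Apply Theorem 4.1 to $\tilde f$. ∎

## 5. Special Cases and Examples

**(1) One objective.** If $k=1$, the minimality in (A) is automatic. Hence strong duality holds at every optimal solution of (WP) with $H_1\bar p_1=0$ and with $\bar y$ in a bounded component of $Y$. This holds for every $f\in C^2$. The same is true of (MP) if $\bar g\ne0$ or $\bar y\in C_2$.

**(2) Automatic concavity.** Let $K=\mathbb R^k_+$ with $k\ge2$, and suppose that (MP) or (WP) has a weakly efficient solution. If $x\in C_1$ and $\nabla_{yy}f_j(x,y)$ is nonsingular, then $\nabla_{yy}f_i(x,y)$ is negative semidefinite for every $i\ne j$.

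To see this, suppose that $q^T\nabla_{yy}f_i\,q>0$. Fix $w$, and take weights with $\lambda_i=\tau\downarrow0$ and $\lambda_j\ge\frac12$. Put $p_i=q/\tau$ and $p_l=0$ for $l\ne i,j$, and solve $g=0$ for $p_j$. These points are feasible and $p_j$ stays bounded. Hence $\kappa\to-\infty$, which contradicts the existence of a weakly efficient solution.

In particular, suppose that $f$ is real analytic and that no $\det\nabla_{yy}f_i$ vanishes identically. By density, all $f_i(x,\cdot)$ with $x\in C_1$ are then concave. So (B) reduces to boundedness of $Y_0$.

In the remaining examples $n=m=1$, $K=\mathbb R^k_+$ and $B_i=D_i=\{0\}$. Unless stated otherwise, $C_1=C_2=\mathbb R$, in which case the two pairs coincide.

**(3) Completely degenerate solutions.** For $f=x^2+(y-x)^4$, the feasible values are $x^2+\frac13(y-x)^4$. At the origin (A) holds, although $a_1=H_1=0$.

For $f=(x^2-(y-x)^4,\ x^2)$ we have $P_2\ge0$, so the origin is weakly efficient. There (B) holds, with $Y_0=\{0\}$, while (A) and (C) fail.

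**(4) The first order analogue is false.** Let $f=x+x^2-xy+y^3/3$, and fix $p=r=0$ in the programs. The primal constraint is $x=y^2$, and the objective is $y^2(1-\frac23y+y^2)$. The origin is the unique solution. It is not dual feasible, because $\nabla_xf(0,0)=1$. So statement (1) depends on the presence of the variable $p$, even when $\bar p=0$.

**(5) Boundedness cannot be deleted from (A) or (B).** Let $f=x+x^2y$ and $C_2=\mathbb R_+$. In either pair, primal feasibility forces $x=0$. The value is $0$, and $Y=Y_0=\mathbb R$. Dual feasibility requires $1+2v(u+r)=0$ with $v>0$, and the dual value is $-1/(4v)$. No dual point attains the primal value.

**(6) The weight may have to change.** Let $f=((x-1)^2-y^2,\ (x+1)^2-y^2)$. Feasibility gives $\kappa=\sum_i\lambda_ip_i^2\ge y^2$, so $P_1+P_2\ge2$. The origin, with $\bar p=0$, is thus properly efficient for every $\bar\lambda\in\Lambda$, and (C) holds. The only dual feasible weight at the origin with $r=0$ is $(\frac12,\frac12)$.

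**(7) The cone condition in Theorem 3.1(c) cannot be deleted.** Let $f=(y,-y)$ and $C_2=\mathbb R_+$. Every feasible point of (MP) is properly efficient, since $P_1+P_2=0$, and (C) holds. The point with $\bar y=-1$ and $\bar\lambda=(\frac12,\frac12)$ has value $(-1,1)$. All dual values have the form $(v,-v)$ with $v\ge0$.

We do not know whether the concavity assumption can be deleted from (B) in general when $k\ge2$.
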